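\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Graphon Hawkes processes: oracle inequalities and minimax rates]{Graphon Hawkes Processes: Additive Oracle Inequalities and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graphon Hawkes process is specified by a baseline intensity, a graphon and a temporal kernel. Baars, Laeven and Mandjes estimate these from a path of length $T$, using $M$ spatial and $H$ temporal basis functions. Their stochastic error is of order $M^2H\log^2(T)/T$, provided that $M^2H\log T=o(\sqrt T)$. We construct an estimator whose error is bounded by the sum of three separate oracle risks. Its stochastic error is of order $(M+H+\min\{M^2,\mathcal SL\}+L)/T$, where $\mathcal S$ counts the nonzero graphon coefficients and $L\asymp\log(MHT)$. The orthonormal systems are arbitrary, their sizes may be almost exponential in $T$, and no condition on the covariance is needed. Moreover, the graphon is estimated at its own oracle rate even if the baseline and the temporal kernel have no smoothness at all. The proof shows that the Wiener--Hopf equation can be solved by an iteration that contracts in a negative Sobolev norm. We also recover the interaction network without an irrepresentable condition, and prove minimax lower bounds that match our upper bounds in dense, sparse and smooth regimes.
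\end{abstract}

\maketitle

\section{Introduction}

When neuronal spikes or earthquakes are recorded together with their locations, one usually wants to know which locations excite which. The delay with which excitation acts and the rate of spontaneous events are also unknown, but are often of secondary interest. We study how much it costs not to know them.

We work with the graphon Hawkes process of \cite{BLM24}. This is a point process $N$ with events $(t_i,x_i)\in(0,\infty)\times\X$ and conditional intensity density
\begin{equation}\label{model}
\lambda_\theta(t,x)=\nu(x)+\sum_{t_i<t}W(x,x_i)h(t-t_i),\qquad\theta=(\nu,W,h).
\end{equation}
It is observed up to time $T$. Baars, Laeven and Mandjes \cite{BLM} expand the baseline $\nu$ and the graphon $W$ in $M$ spatial functions and the kernel $h$ in $H$ temporal functions, and fit the coefficients by penalized least squares. Their main result, \cite[Theorem 2]{BLM}, bounds the mean squared error of the fitted intensity by a multiple of
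\begin{equation}\label{old}
M^{-2d}H^{-d}+\frac{M^2H\log^2T}{T}
\end{equation}
with probability $1-O(1/T)$. The first term is an assumed approximation rate, with $d\ge2$. The theorem requires $MH=o(T^{2/5})$, $M^2H\log T=o(\sqrt T)$, sup-norm bounds on the bases, a row-sum condition on $W$, and positive semidefiniteness of the off-diagonal covariance of $N$. The second term of \eqref{old} multiplies the spatial and temporal dimensions, and does not decrease when $W$ is sparse.

We show that, with a different estimator, this term can be replaced by
\begin{equation}\label{new}
\frac{M+H+\min\{M^2,\mathcal SL\}+L}{T},\qquad L:=\lceil\log(MHT)\rceil,
\end{equation}
where $\mathcal S$ is the number of nonzero graphon coefficients. Our oracle inequality needs none of the five conditions just listed, and restricts the dimensions only through $L\le T/\log^2T$. It also gives a bound for the graphon alone, which involves no approximation error of $\nu$ or $h$. Hence $W$ can be estimated at the optimal rate even over classes on which $\nu$ and $h$ cannot be estimated uniformly in $L^2$.

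Among earlier results, adaptive rates for a univariate kernel appear in \cite{RS}. Oracle inequalities for multivariate processes are proved in \cite{HRR}, and high-dimensional error bounds in \cite{CZG}. These rely on an eigenvalue bound for an empirical Gram matrix and pay for every active coefficient, so that a tensor dictionary costs $\mathcal SH$ rather than $\mathcal S+H$. The sparse and low-rank bounds of \cite{BBGM} use given temporal functions. In \cite{Link}, an observation time logarithmic in the network size is shown to be necessary and sufficient for recovery, with a known exponential kernel and weak interactions. In continuous space, \cite{MS} obtains posterior contraction rates from independent replications, for a translation-invariant kernel that is H\"older in time and space jointly. Closest to our bound for the graphon are \cite{Achab}, which estimates integrated kernels without estimating their shapes, and \cite{DR}, which develops efficient $\sqrt T$-inference for such functionals under H\"older conditions. Both concern a fixed, finite number of components. We know of no earlier oracle inequality for a graphon that is uniform over all bounded temporal kernels.

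Our estimator solves the Wiener--Hopf equation of \cite{Hawkes,BM} by iterative soft thresholding \cite{DDD}, applied to blocks of logarithmic size as in \cite{Cai}. The residual at each step is estimated by medians of means \cite{LM} on a fresh stretch of data. Similar robust and multistage schemes for independent data appear in \cite{PSBR,LLC,JKT}. The main new ingredient is that the iteration contracts in a negative Sobolev norm in the time lag, however rough $h$ is. White noise has finite variance in such a norm, a fact exploited in \cite{CN}, and so the temporal dimension drops out of the error. A related regularity property, for the least favorable direction under H\"older kernels, is established in \cite{DR}.

Section~\ref{setup} gives the assumptions and the estimator. Section~\ref{consistency} contains the contraction theorem and the oracle inequalities. Section~\ref{recovery} treats network recovery, and Section~\ref{lower} gives the lower bounds. Section~\ref{conclusion} lists what remains open.

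\subsection*{Conventions}
We write $[k]=\{1,\dots,k\}$. Norms $\|\cdot\|$ and inner products are those of $L^2$, and functions of time are extended by zero. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and $\rho$ from Assumption~\ref{ass} and may change from line to line.

\subsection*{Appendices}
Appendix~A contains the moment bounds and the operator estimates. Appendix~B analyzes the estimator and proves the lower bounds. No result of \cite{BLM} is used in the proofs.

\section{Setup and main assumptions}\label{setup}

The process $N$ starts from an empty history. The domain $\X$ is a Euclidean Borel set of finite measure, and $h\ge0$ is supported in a known bounded interval. After rescaling, and moving a constant from $h$ to $W$, we may suppose that $\X$ has measure one and that $h$ is a probability density on $[0,1]$. Let $\mathsf W$ be the integral operator with kernel $W$, and let $W^{(j)}$ be the $j$-fold iterated kernel.

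\begin{assumption}\label{ass}
For some constants $A\ge2$ and $\rho\in(0,1)$,
\begin{enumerate}[label=(\roman*)]
\item $1/A\le\nu\le A$;
\item $h$ is a probability density on $[0,1]$ with $h\le A$;
\item $0\le W^{(j)}\le A\rho^j$ for all $j\ge1$.
\end{enumerate}
\end{assumption}

We denote the set of such $\theta$ by $\Theta$. Part (iii) is a quantitative form of stability. Indeed, if $0\le W\le C_W$, then $W^{(j)}\le C_W^2\|\mathsf W^{j-2}\|_{L^1\to L^1}$ for $j\ge2$. By Gelfand's formula, (iii) then holds for some $A$ and $\rho$ whenever $\mathsf W$ has spectral radius below one on $L^1(\X)$. Thus the stability assumption of \cite{BLM} implies Assumption~\ref{ass}.

Put $K(u,x,y):=h(u)W(x,y)$, an element of $\mathbb K:=L^2([0,1]\times\X^2)$. We use the loss of \cite{BLM} and the $L^2$ loss:
\[
\LL_T(\theta',\theta):=\frac1T\int_0^T\!\!\int_\X(\lambda_{\theta'}-\lambda_\theta)^2\dd x\dd t,\qquad
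\LL(\theta',\theta):=\|\nu'-\nu\|^2+\|K'-K\|^2 .
\]
Fix any orthonormal systems $\varphi_1,\dots,\varphi_M$ in $L^2(\X)$ and $\chi_1,\dots,\chi_H$ in $L^2[0,1]$. In all upper bounds we suppose that
\begin{equation}\label{size}
T\ge T_0(A,\rho)\qquad\text{and}\qquad L=\lceil\log(MHT)\rceil\le T/\log^2T,
\end{equation}
with $T_0(A,\rho)$ sufficiently large. Let
\[
\beta_{k,l}:=\langle W,\varphi_k\otimes\varphi_l\rangle,\qquad
\mathcal E:=\{(k,l)\in[M]^2:\beta_{k,l}\ne0\},\qquad\mathcal S:=|\mathcal E|.
\]
A set of indices in a subscript, as in $\nu_{[j]}$, $h_{[j]}$ or $W_S$, denotes projection onto the corresponding basis functions.

List the products $\varphi_k\otimes\varphi_l$ by increasing $\max\{k,l\}$. Cut the list into consecutive groups of $L$ elements, the last possibly shorter, and call the span of a group a \emph{block}. This gives a family $\mathfrak B_W$. Treating the lists $(\varphi_k)$ and $(\chi_k)$ in the same way gives $\mathfrak B_\nu$ and $\mathfrak B_h$. For any family $\mathfrak B$ of mutually orthogonal blocks, write $f_B$ for the projection of $f$ onto $B$, and $f_\perp:=f-\sum_Bf_B$. The \emph{oracle risk} is
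\[
\R(f):=\|f_\perp\|^2+\sum_{B\in\mathfrak B}\min\{\|f_B\|^2,L/T\}.
\]
The map $\R^{1/2}$ is $1$-Lipschitz in $L^2$. At most $j^2/L+1$ blocks meet $[j]^2$, and at most $|S|$ blocks meet a set $S$. Therefore
\begin{align}
\R(W)&\le\|W-W_{[j]^2}\|^2+(j^2+L)/T&&\text{for all }j\in[M],\label{dense}\\
\R(W)&\le\|W-W_S\|^2+|S|L/T&&\text{for all }S\subset[M]^2.\label{sparse}
\end{align}
The same bounds hold for $\mathfrak B_\nu$ and $\mathfrak B_h$, with $j$ in place of $j^2$.

We next describe the equation that the estimator solves. Let $\Psi(u,x,y):=\sum_{j\ge1}h^{*j}(u)W^{(j)}(x,y)$. Since $h^{*j}\le A\mathbf 1_{[0,j]}$, we have
\begin{equation}\label{psi}
0\le\Psi(u,x,y)\le C\rho^u\mathbf 1\{u\ge0\}.
\end{equation}
The stationary mean density is $m:=\sum_{j\ge0}\mathsf W^j\nu$, so that $\nu=m-\mathsf Wm$. The stationary covariance density is
\begin{equation}\label{Gamma}
\begin{split}
\Gamma(u,x,y):={}&\Psi(u,x,y)m(y)+\Psi(-u,y,x)m(x)\\
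&+\int_{\mathbb R}\int_\X\Psi(u+v,x,z)\Psi(v,y,z)m(z)\dd z\dd v .
\end{split}
\end{equation}
By \eqref{psi}, there is $\gamma_1=\gamma_1(A,\rho)\ge1$ with $\|m\|_\infty+\|\Gamma\|_\infty\le\gamma_1$. Set
\[
\gamma_0:=A^{-1}(1+A)^{-2},\qquad\tau:=1/\gamma_1,\qquad q:=1-\tau\gamma_0/2,
\]
and define an operator on $\mathbb K$ by
\[
(\G f)(u,x,y):=m(y)f(u,x,y)+\int_0^1\!\!\int_\X\Gamma(u-v,z,y)f(v,x,z)\dd z\dd v .
\]

\begin{lemma}\label{WH}
Under Assumption~\ref{ass}, $\G$ is self-adjoint, $\gamma_0I\le\G\le\gamma_1I$, and $\G K=\Gamma$ on $[0,1]\times\X^2$.
\end{lemma}

A \emph{segment of scale} $\ell\ge1$ is an interval $(s,s+4\ell]$. For $G\in L^2(\X)$ and $F\in L^2([-1,1]\times\X^2)$, it yields the statistics
\begin{align*}
V(G)&:=\frac1\ell\sum_{t_i\in(s+2\ell,s+3\ell]}G(x_i),\\
U(F)&:=\frac1\ell\sum_{t_i\in(s+2\ell,s+3\ell]}\ \sum_{j\ne i}\bigl(F(t_i-t_j,x_i,x_j)-F(t_i-t_j-\ell,x_i,x_j)\bigr).
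\end{align*}
Both use only events in $(s+\ell-1,s+4\ell]$. The shifted term in $U$ removes the product of the means, as is customary for spike trains \cite{PGM}. For $f,g\in\mathbb K$, put
\begin{align*}
(f\star g)(u,z,y)&:=\iint f(v,x,z)g(v+u,x,y)\dd x\dd v,\\
(f\cdot g)(y)&:=\iint f(v,x,y)g(v,x,y)\dd x\dd v,
\end{align*}
and $Z(f,g):=U(g-f\star g)-V(f\cdot g)$.

\begin{lemma}\label{segment}
Under Assumption~\ref{ass}, if the process starts from an empty history at the left endpoint of the segment, then
\begin{align*}
\E\bigl(V(G)-\langle m,G\rangle\bigr)^2&\le C\|G\|^2/\ell,\\
\E\bigl(Z(f,g)-\langle\G(K-f),g\rangle\bigr)^2&\le C\bigl((1+\|f\|)^2\|g\|^2+\|f\cdot g\|^2\bigr)/\ell .
\end{align*}
\end{lemma}

Lemmas~\ref{WH} and~\ref{segment} are proved in Appendix~A.

All our estimators are built from one procedure, which we call a \emph{run}. It takes place in an $L^2$ space $\mathbb H$ and uses one quarter of $(0,T]$. Its inputs are a family $\mathfrak B$ of at most $e^{2L}$ orthogonal blocks of dimension at most $L$, a segment statistic $\mathcal Z(f,g)$, and a clipping map $\Pi:\mathbb H\to\mathbb H$. Let
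\[
n:=10L+1,\qquad\ell_{\min}:=\Bigl\lceil\frac{2\log T}{\log(1/\rho)}\Bigr\rceil,\qquad\ell_*:=\frac{(1-q)T}{16n},
\]
and let $J$ be the largest integer with $q^{J-1}\ell_*\ge\ell_{\min}$. By \eqref{size},
\begin{equation}\label{J}
1\le J\le T,\qquad q^J<\ell_{\min}/\ell_*\le CL\log(T)/T\le C\sqrt{L/T}.
\end{equation}
For $j\in[J]$ set $\ell_j:=q^{J-j}\ell_*$ and $\eta_j:=24\sigma/\sqrt{\ell_j}$, where $\sigma=\sigma(A,\rho)$ is a sufficiently large constant. Since $4n\sum_j\ell_j\le T/4$, we can place $n$ segments of each scale $\ell_j$ in the quarter, all disjoint.

Identify a block $B$ of dimension $p$ with $\mathbb R^p$, and let $\mathcal N_B$ be the intersection of its unit ball with $(2\sqrt p)^{-1}\mathbb Z^p$. Start from $f_0=0$, and for $j=1,\dots,J$ proceed as follows.
\begin{enumerate}[label=(\arabic*)]
\item For each $B$ and $g\in\mathcal N_B$, let $\bar{\mathcal Z}_j(g)$ be the median of $\mathcal Z(f_{j-1},g)$ over the $n$ segments of scale $\ell_j$.
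\item Let $v_{j,B}$ minimize $\max_{g\in\mathcal N_B}|\langle v,g\rangle-\bar{\mathcal Z}_j(g)|$ over $v\in B$, with ties broken lexicographically.
\item Set $f_j:=\Pi S_{\eta_j}(f_{j-1}+\tau\sum_Bv_{j,B})$, where $S_\eta f:=\sum_B(1-\eta/\|f_B\|)_+f_B$.
\end{enumerate}
The output is $f_J$.

Let $e_0:=1$ and $e_r(u):=\sqrt2\cos(\pi ru)$ for $r\ge1$, and write $f[r]:=\int_0^1f(u,\cdot)e_r(u)\dd u$. The estimator $\hat\theta=(\hat\nu,\hat W,\hat h)$ is defined as follows.

\emph{Graphon.} Take $\mathbb H=\mathbb K$, $\mathcal Z=Z$, and the blocks $e_r\otimes B$ with $0\le r<\sqrt T$ and $B\in\mathfrak B_W$. Let $\Pi$ clip each function $f[r]$ pointwise to $[-2A,2A]$. For $a\in[3]$, perform this run on the $a$th quarter, and let $\bar W_a$ be $f_J[0]$ clipped to $[0,A]$. Let $\hat W$ be the pointwise median of $\bar W_1,\bar W_2,\bar W_3$.

\emph{Temporal kernel.} If $\|\hat W\|=0$, put $\hat h:=1$. Otherwise let $\iota f:=f\otimes\hat W/\|\hat W\|$. Perform a run on the fourth quarter with $\mathbb H=L^2[0,1]$, blocks $\mathfrak B_h$, statistic $\mathcal Z(f,g)=Z(\iota f,\iota g)$, and pointwise clipping to $[0,A\|\hat W\|]$. Put $\hat h:=f_J/\|\hat W\|$.

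\emph{Baseline.} Perform a run on the fourth quarter with $\mathbb H=L^2(\X)$, blocks $\mathfrak B_\nu$, statistic $\mathcal Z(f,g)=V(g-\hat{\mathsf W}^*g)-\langle f,g\rangle$, and pointwise clipping to $[0,A]$. Here $\hat{\mathsf W}$ has kernel $\hat W$. Put $\hat\nu:=f_J$.

\begin{remark}
We have
\begin{equation}\label{net}
|\mathcal N_B|\le e^{4p}\Bigl(\sum_{k\in\mathbb Z}e^{-k^2}\Bigr)^p\le e^{5L}\le(eMHT)^5 .
\end{equation}
So $\hat\theta$ is obtained from polynomially many integrals, sums over events, and linear programs of polynomial size. The exponent is large. A cheaper variant uses one-dimensional blocks, for which step (2) simply returns a median. Theorem~\ref{main} and its proof apply to this variant with the corresponding $\R$, which still satisfies \eqref{sparse}.
\end{remark}

\section{Consistency and oracle inequalities}\label{consistency}

Without noise, thresholding and clipping, a step of the graphon run multiplies the error by $I-\tau\G$. By Lemma~\ref{WH}, this is a contraction in $L^2$. An analysis in $L^2$ would, however, pay for all $\sqrt T$ temporal frequencies and for the approximation error of $h$. We therefore use the weaker norm
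\[
\|f\|_-^2:=\sum_{r\ge0}w_r^{-2}\|f[r]\|^2,\qquad w_r^2:=1+(\epsilon\pi r)^2,\qquad\epsilon:=(\tau\gamma_0)^2/32 .
\]
It still controls the graphon, because $K[0]=W$ and $w_0=1$. It also has $\sum_rw_r^{-2}\le C$, so the noise is summable over frequencies. The following result, proved in Appendix~A, shows that the contraction survives the change of norm.

\begin{theorem}[Contraction in a negative Sobolev norm]\label{contraction}
Under Assumption~\ref{ass},
\[
\|(I-\tau\G)f\|_-\le q\|f\|_-\qquad\text{for all }f\in\mathbb K .
\]
\end{theorem}

Our main theorem is the following. Its proof is in Appendix~B.

\begin{theorem}[Oracle inequalities]\label{main}
Under Assumption~\ref{ass} and \eqref{size}, with probability at least $1-C/T$,
\begin{align}
\|\hat W-W\|^2&\le C\Bigl(\R(W)+\frac LT\Bigr),\label{mainW}\\
\LL_T(\hat\theta,\theta)+\LL(\hat\theta,\theta)&\le C\Bigl(\R(\nu)+\R(W)+\R\bigl(\|W\|h\bigr)+\frac LT\Bigr).\label{mainL}
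\end{align}
The constant $C$ does not depend on $M$, $H$ or the orthonormal systems.
\end{theorem}

The factor $\|W\|$ reflects that $h$ has little effect on the intensity when $W$ is small. By \eqref{dense} and \eqref{sparse}, the right-hand side of \eqref{mainL} is at most a multiple of the three truncation errors plus \eqref{new}. In \cite{BLM}, the approximation assumption is phrased in terms of $\LL_T$. The next corollary, also proved in Appendix~B, makes the comparison with \eqref{old} direct: all its hypotheses are implied by those of \cite[Theorem 2]{BLM}.

\begin{corollary}\label{compare}
Let Assumption~\ref{ass} hold, let $M,H\le T$, and fix positive constants $c_0,d,q_1,q_2$. Suppose that $\max_k\|\varphi_k\|_\infty^2\le c_0M$. Suppose also that some deterministic $\tilde\theta$, with components in the spans of $(\varphi_k)$, $(\varphi_k\otimes\varphi_l)$ and $(\chi_k)$, satisfies $\LL_T(\tilde\theta,\theta)\le c_0M^{-2d}H^{-d}$ with probability at least $1-q_1T\exp(-q_2T^{1/5})$. Then, for large $T$ and with probability at least $1-C/T$,
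\[
\LL_T(\hat\theta,\theta)\le C\Bigl(c_0M^{-2d}H^{-d}+\frac{M+H+\min\{M^2,\mathcal S\log T\}+\log T}{T}\Bigr).
\]
\end{corollary}

There is in fact no need to tune $M$ and $H$. Let the two systems be initial parts of infinite orthonormal sequences. Say that $W$ has \emph{order} $a>0$ if $\|W-W_{[j]^2}\|\le C_0j^{-a}$ for all $j$. Define the orders of $\nu$ and $h$ likewise, with $[j]$ in place of $[j]^2$. Optimizing \eqref{dense} over $j$ gives the following.

\begin{corollary}\label{rates}
Let Assumption~\ref{ass} hold, and take $M=H=\lceil T\rceil$ with $T$ large. If $W$ has order $a_W$, then with probability at least $1-C/T$,
\[
\|\hat W-W\|^2\le C'T^{-a_W/(a_W+1)} .
\]
If in addition $\nu$ and $h$ have orders $a_\nu$ and $a_h$, then on the same event
\[
\LL_T(\hat\theta,\theta)+\LL(\hat\theta,\theta)\le C'\bigl(T^{-2a_\nu/(2a_\nu+1)}+T^{-a_W/(a_W+1)}+T^{-2a_h/(2a_h+1)}\bigr).
\]
Here $C'$ depends on $A$, $\rho$, $C_0$ and the orders. The estimator uses neither $C_0$ nor the orders.
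\end{corollary}

\begin{remark}
Suppose that all three functions have order $a$. With $M=H$, this corresponds to $d=2a/3$ in \eqref{old}. That bound then applies for $a\ge3$ and gives $(\log^2T/T)^{2a/(2a+3)}$. Corollary~\ref{rates} gives $T^{-2a/(2a+2)}$ for every $a>0$, adaptively and without a logarithm. Section~\ref{lower} shows that this rate cannot be improved in general.
\end{remark}

\begin{remark}
Removing the covariance assumption of \cite{BLM} matters even for simple self-exciting processes. Take $\nu=1$, $W=1/2$ and $h=\mathbf 1_{[0,1]}$, and let $\mathcal F$ denote the Fourier transform. By \eqref{factor} below, the off-diagonal covariance acts on functions of time as the multiplier $2(|1-\mathcal Fh(\omega)/2|^{-2}-1)$. This is negative near $\omega=3\pi/2$, where $\operatorname{Re}\mathcal Fh(\omega)=\sin(\omega)/\omega<0$. So the off-diagonal covariance is not positive semidefinite in stationarity. By Lemma~\ref{cumulants}, the same holds for the process started empty.
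\end{remark}

\begin{remark}
The tuning constants depend on $A$ and $\rho$. The classes $\Theta$ increase in both, so one may let $A\to\infty$ and $\rho\to1$ slowly with $T$. For every fixed $\theta$ in any of these classes, Theorem~\ref{main} then holds for large $T$, with $C$ replaced by a factor that diverges as slowly as one wishes.
\end{remark}

\section{Sparseness structure recovery}\label{recovery}

To recover $\mathcal E$, we estimate each row of $(\beta_{k,l})$ separately. For $k\in[M]$, let $(\iota_kf)(u,x,y):=\varphi_k(x)f(u,y)$. Perform a run on the first quarter with $\mathbb H=L^2([0,1]\times\X)$, statistic $\mathcal Z(f,g)=Z(\iota_kf,\iota_kg)$, and blocks $e_r\otimes B$ for $0\le r<\sqrt T$ and $B\in\mathfrak B_\nu$. Let $\Pi$ clip each $f[r]$ to $[-2A,2A]$. Define
\[
\hat\beta_{k,l}:=\langle f_J[0],\varphi_l\rangle,\qquad\hat{\mathcal E}_t:=\{(k,l)\in[M]^2:|\hat\beta_{k,l}|>t\}.
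\]
Let $s_*\ge1$ bound the number of elements of $\mathcal E$ in any row, and let $\beta_{\min}:=\min_{(k,l)\in\mathcal E}|\beta_{k,l}|$.

\begin{theorem}[Sparseness structure recovery]\label{support}
Under Assumption~\ref{ass} and \eqref{size}, with probability at least $1-C/T$,
\[
\max_{k,l\in[M]}|\hat\beta_{k,l}-\beta_{k,l}|\le\delta_T:=C\Bigl(\sqrt{s_*L/T}+\|W-W_{[M]^2}\|\Bigr).
\]
On this event, $\hat{\mathcal E}_t=\mathcal E$ whenever $\delta_T\le t<\beta_{\min}-\delta_T$.
\end{theorem}

The proof is in Appendix~B. The corresponding result \cite[Theorem 3]{BLM} needs the hypotheses behind \eqref{old}, an irrepresentable condition, and coefficients that stay bounded away from zero as $T$ grows. For such coefficients, Bessel's inequality bounds $s_*$, and Theorem~\ref{support} requires only $\|W-W_{[M]^2}\|\to0$. If $W=W_{[M]^2}$ and $s_*$ is bounded, then the coefficients may be as small as a large multiple of $\sqrt{\log(MT)/T}$, since one may take $H=1$. For $M$ at least a power of $T$, this order is optimal, by Theorem~\ref{minimax}(ii).

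\section{Minimax lower bounds}\label{lower}

Let $\X=[0,1]$, and let both orthonormal sequences be the Walsh--Paley system. Its first element is $1$, all elements take values $\pm1$, and the first $2^j$ are constant on the dyadic intervals of length $2^{-j}$. Let $M,H\ge2$ be powers of two, and let $2\le s\le M^2$.

Starting from $\theta_0:=(1,\rho/2,\mathbf 1_{[0,1]})$, we vary one component at a time. Let $\Theta_\nu$ consist of those $\theta\in\Theta$ that differ from $\theta_0$ only in $\nu$ and have $\nu=\nu_{[M]}$. Define $\Theta_h$ in the same way with $h=h_{[H]}$, and $\Theta_W$ with $W=W_{[M]^2}$ and $\mathcal S\le s$. Put
\[
D_\nu:=M,\qquad D_h:=H,\qquad D_W:=s\log(eM^2/s).
\]

\begin{theorem}[Lower bounds]\label{minimax}
There are constants $c$ and $C$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $\bullet\in\{\nu,h,W\}$, and suppose that $C\le D_\bullet\le cT/\log(MH)$. Then every estimator $\check\theta$ satisfies
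\[
\sup_{\theta\in\Theta_\bullet}\PP_\theta\bigl(\LL_T(\check\theta,\theta)\ge cD_\bullet/T\bigr)\ge\tfrac12 ,
\]
and the same holds with $\LL$ in place of $\LL_T$.
\item Suppose that $C\le\log M\le cT$, and let $\nu$ and $h$ be as in $\theta_0$. Every estimator of $\mathcal E$ fails with probability at least $1/2$ for one of the graphons
\[
W=\rho/2+c\sqrt{\log(M)/T}\,\varphi_k\otimes\varphi_l,\qquad(k,l)\in[M]^2\setminus\{(1,1)\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~B. Within its range, Theorem~\ref{minimax} matches the upper bounds up to constants in three regimes.
\begin{itemize}
\item \emph{Dense.} If $s=M^2$ and $M^2+H\ge\log T$, the minimax rate in the truncated model is $(M^2+H)/T$.
\item \emph{Sparse.} If $s\le M^{2-\delta}$ and $M\ge(HT)^\delta$ for a fixed $\delta>0$, the rate is $(M+H+s\log M)/T$. For the graphon alone it is $s\log(M)/T$.
\item \emph{Smooth.} The three terms in Corollary~\ref{rates} are all necessary. For $W$, take $H=2$, $s=M^2$, and $M$ of the order of a small multiple of $T^{1/(2a_W+2)}$. The graphons used in the proof satisfy $\|W-\rho/2\|^2\le M^2/T\le C_0^2M^{-2a_W}$, so they have order $a_W$. The same argument applies to $\nu$ and $h$, with dimensions of order $T^{1/(2a_\nu+1)}$ and $T^{1/(2a_h+1)}$.
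\end{itemize}
In $\Theta_W$, the functions $\nu$ and $h$ are known, whereas \eqref{mainW} lets them range over all of Assumption~\ref{ass}. In the sparse and smooth regimes, ignorance of $\nu$ and $h$ therefore changes the minimax error for $W$ by at most a constant factor.

\section{Concluding remarks}\label{conclusion}

The spatial and temporal complexities of a graphon Hawkes process enter the estimation error additively, and the temporal one does not enter the error for the graphon. Several questions remain.
\begin{itemize}
\item Our results concern the estimator of Section~\ref{setup}. We do not claim that the penalized least-squares estimator of \cite{BLM} attains the same rates.
\item Outside the regimes of Section~\ref{lower}, the bound \eqref{new} may exceed the lower bound by a factor of order at most $L$. We also do not know whether $s_*$ can be removed from Theorem~\ref{support}.
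\item The constants are not optimized and deteriorate as $\rho\to1$. We have not tested the method numerically.
\item The proofs use linearity of the intensity and bounded support of $h$. Inhibition and long memory would require further arguments.
\end{itemize}

\section*{Appendix A: Moment bounds and auxiliary technical results}

Assumption~\ref{ass} is in force throughout.

\subsection*{The Wiener--Hopf operator}

\begin{proof}[Proof of Lemma~\ref{WH}]
On $L^2(\mathbb R\times\X)$, let $\mathsf K$, $\mathsf\Psi$ and $\mathsf\Gamma$ be the integral operators with kernels $K(t-s,x,y)$, $\Psi(t-s,x,y)$ and $\Gamma(t-s,x,y)$. Let $\mathsf m$ be multiplication by $m$. Young's inequality gives $\|\mathsf K^j\|\le A\rho^j$, so $I+\mathsf\Psi=(I-\mathsf K)^{-1}$. Definition \eqref{Gamma} says that
\begin{equation}\label{factor}
\mathsf m+\mathsf\Gamma=(I+\mathsf\Psi)\,\mathsf m\,(I+\mathsf\Psi)^* .
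\end{equation}
Since $m\ge1/A$ and $\|I-\mathsf K\|\le1+A$, this operator is at least $\gamma_0I$. For each fixed $x$, the operator $\G$ acts as the compression of $\mathsf m+\mathsf\Gamma$ to $[-1,0]\times\X$, written in the variable $u=-t$. Hence $\G$ is self-adjoint and $\G\ge\gamma_0I$. Also $\|\G\|\le\|m\|_\infty+\|\Gamma\|_\infty\le\gamma_1$.

Multiplying \eqref{factor} on the left by $I-\mathsf K$ gives $\mathsf\Gamma-\mathsf K\mathsf m-\mathsf K\mathsf\Gamma=\mathsf m\mathsf\Psi^*$. The kernel of the right-hand side vanishes for $t>s$. At lags $t-s\in(0,1]$, the kernel of the left-hand side is $\Gamma-\G K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{contraction}]
We prove the dual statement in $H^1$. There, differentiation commutes with $\G$ up to a boundary term, which is small for our choice of $\epsilon$.

\emph{Step 1: The dual norm.} For $g\in H^1([0,1];L^2(\X^2))$, put $\|g\|_+^2:=\|g\|^2+\epsilon^2\|g'\|^2$. Integration by parts shows that the coefficient of $g'$ along $\sqrt2\sin(\pi ru)$ is $-\pi r\,g[r]$. Therefore $\|g\|_+^2=\sum_rw_r^2\|g[r]\|^2$, and
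\[
\|f\|_-=\sup\{\langle f,g\rangle:\|g\|_+\le1\}.
\]
Since $\epsilon\le1$, we also have
\begin{equation}\label{trace}
\sup_{u\in[0,1]}\|g(u,\cdot)\|^2\le\|g\|^2+2\|g\|\,\|g'\|\le2\epsilon^{-1}\|g\|_+^2 .
\end{equation}

\emph{Step 2: Differentiating $\G g$.} The extension of $g$ by zero has distributional derivative $g'+g(0,\cdot)\delta_0-g(1,\cdot)\delta_1$. The integral part of $\G$ is a convolution in time with a bounded kernel, so the derivative can be placed on $g$. Thus $\G g\in H^1$, and $(\G g)'=\G g'+b$ on $(0,1)$, where
\[
b(u,x,y)=\int_\X\bigl(\Gamma(u,z,y)g(0,x,z)-\Gamma(u-1,z,y)g(1,x,z)\bigr)\dd z .
\]
No derivative of $\Gamma$ occurs. By \eqref{trace} and $\tau\|\Gamma\|_\infty\le1$,
\[
\tau\epsilon\|b\|\le\sqrt{8\epsilon}\,\|g\|_+=\tfrac12\tau\gamma_0\|g\|_+ .
\]

\emph{Step 3: Conclusion.} By Lemma~\ref{WH}, $Q:=I-\tau\G$ is self-adjoint and $\|Q\|\le1-\tau\gamma_0$. Hence
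\[
\|Qg\|_+\le\bigl(\|Qg\|^2+\epsilon^2\|Qg'\|^2\bigr)^{1/2}+\tau\epsilon\|b\|\le q\|g\|_+ .
\]
It follows that $\langle Qf,g\rangle=\langle f,Qg\rangle\le q\|f\|_-\|g\|_+$. Take the supremum over $\|g\|_+\le1$.
\end{proof}

\subsection*{Moments of first- and second-order statistics}
We use the cluster representation \cite{HO}. Immigrants form a Poisson process on $(0,\infty)\times\X$ with intensity $\nu(x)$. Each event $(s,y)$ independently produces children according to a Poisson process with intensity $K(t-s,x,y)$. A cluster consists of an immigrant and its descendants, and is said to be born at the time of the immigrant. The strict descendants of $(s,y)$ have mean density $\Psi(t-s,x,y)$.

Write $\xi=(t,x)$. Let $p_k(\xi_1,\dots,\xi_k)$ be the mean density of ordered $k$-tuples of distinct events, and let $\kappa_k$ be that of such tuples lying in a single cluster. The multivariate Mecke formula \cite{LP}, applied to the immigrants, gives
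\begin{equation}\label{partition}
p_k(\xi_1,\dots,\xi_k)=\sum_{\mathcal P}\prod_{P\in\mathcal P}\kappa_{|P|}\bigl((\xi_i)_{i\in P}\bigr),
\end{equation}
where $\mathcal P$ ranges over the partitions of $[k]$. The next lemma uses the tree expansion of \cite{JHR}.

\begin{lemma}\label{cumulants}
For each $k$ there is $C_k=C_k(A,\rho)$ such that
\[
0\le\kappa_k\le C_k\rho^{(\max_it_i-\min_it_i)/2}\qquad\text{and}\qquad p_k\le C_k .
\]
Moreover, $|\kappa_1(t,x)-m(x)|\le C\rho^t$ and $|\kappa_2(\xi,\xi')-\Gamma(t-t',x,x')|\le C\rho^{\min\{t,t'\}}$.
\end{lemma}

\begin{proof}
For $t>0$ we have $\kappa_1(t,x)=\nu(x)+\int_0^t\int_\X\Psi(u,x,y)\nu(y)\dd y\dd u$, and $\kappa_1=0$ for $t\le0$. So \eqref{psi} gives $0\le m-\kappa_1(t,\cdot)\le C\rho^t$ for all real $t$.

Given $k$ distinct events of one cluster, add the last common ancestor of every pair. Join each event in the resulting set to its nearest strict ancestor in the set. This yields a rooted tree with at most $2k-1$ vertices, $k$ of them labeled. Different edges leaving a vertex pass through different children of that event. Children are Poisson and have independent progenies, so by the Mecke formula the copies of a given tree have mean density
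\[
\kappa_1(\text{root})\prod_{\text{edges }(s,y)\to(t,x)}\Psi(t-s,x,y).
\]
Hence $\kappa_k$ is at most a finite sum of such products, integrated over the unlabeled vertices.

By \eqref{psi}, each edge factor is at most $C\rho^{|t-s|/2}\rho^{|t-s|/2}$. The product of the first exponentials is at most $\rho^{(\max_it_i-\min_it_i)/2}$. To integrate the second ones, re-root the tree at a labeled vertex. Integrate each unlabeled vertex against its edge towards the new root, farthest vertices first, and bound the remaining exponentials by one. This bounds $\kappa_k$, and \eqref{partition} then bounds $p_k$.

For $k=2$, either one event descends from the other or their last common ancestor is a third event. So $\kappa_2$ is given exactly by \eqref{Gamma}, with $m$ replaced by $\kappa_1$ at the root. With $t_0=\min\{t,t'\}$, the replacement costs at most
\[
C\rho^{t_0}+C\int_{-\infty}^{t_0}\rho^{2(t_0-s)}\rho^s\dd s\le C\rho^{t_0}.\qedhere
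\]
\end{proof}

\begin{lemma}\label{variance}
Let $G(\xi)$ and $F(\xi,\xi')$ be square integrable with bounded support in time. Suppose that $F$ vanishes unless $|t-t'-u_0|\le1$, for some $u_0\in\mathbb R$. Then
\[
\Var\sum_iG(\xi_i)\le C\|G\|^2,\qquad\Var\sum_{i\ne j}F(\xi_i,\xi_j)\le C\|F\|^2 .
\]
\end{lemma}

\begin{proof}
The first variance equals $\int G^2\kappa_1+\iint G(\xi)G(\xi')\kappa_2(\xi,\xi')$. It is at most $C\|G\|^2$ by Lemma~\ref{cumulants} and Young's inequality.

Put $\bar F(\xi):=\int(|F(\xi,\xi')|+|F(\xi',\xi)|)\dd\xi'$. The support condition and Cauchy--Schwarz give $\|\bar F\|^2\le8\|F\|^2$. Expand the second variance according to the number of events shared by the two pairs. Two shared events contribute at most $C\|F\|^2$, because $p_2\le C$. One shared event contributes at most $C\|\bar F\|^2$, because $p_3\le C$. The rest is
\[
\int F(\xi_1,\xi_2)F(\xi_3,\xi_4)\bigl(p_4(\xi_1,\dots,\xi_4)-p_2(\xi_1,\xi_2)p_2(\xi_3,\xi_4)\bigr).
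\]
By \eqref{partition}, the bracket is the sum over those partitions in which some part meets both $\{1,2\}$ and $\{3,4\}$. It therefore lies between $0$ and $C\sum_{i\le2<j}\rho^{|t_i-t_j|/2}$. So the rest is at most $C\iint\bar F(\xi)\bar F(\xi')\rho^{|t-t'|/2}\le C\|\bar F\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{segment}]
We may take $s=0$. Lemma~\ref{variance}, with $u_0=0$ and $u_0=\ell$, gives $\Var V(G)\le C\|G\|^2/\ell$ and $\Var U(F)\le C\|F\|^2/\ell$. For $t\in(2\ell,3\ell]$ and $|u|\le1$, Lemma~\ref{cumulants} and $p_2=\kappa_1\otimes\kappa_1+\kappa_2$ give
\[
\bigl|p_2((t,x),(t-u,y))-p_2((t,x),(t-u-\ell,y))-\Gamma(u,x,y)\bigr|\le C\rho^{\ell/2}.
\]
Thus $|\E U(F)-\langle\Gamma,F\rangle|\le C\rho^{\ell/2}\|F\|$. Similarly, $|\E V(G)-\langle m,G\rangle|\le C\rho^\ell\|G\|$. As $\rho^\ell\le C/\ell$, the two mean squared errors are at most $C\|F\|^2/\ell$ and $C\|G\|^2/\ell$.

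Finally, Lemma~\ref{WH} and a change of variables show that
\[
\langle\G(K-f),g\rangle=\langle\Gamma,g-f\star g\rangle-\langle m,f\cdot g\rangle .
\]
Cauchy--Schwarz gives $\|f\star g\|\le\sqrt2\|f\|\|g\|$, and the bound for $Z$ follows.
\end{proof}

\subsection*{Control of the empirical loss}
For $\phi:\X\to[0,\infty)$, put
\[
Y_k(\phi):=\sum_{t_i\in(k-1,k]}\phi(x_i),\qquad\Sigma(\phi):=\sum_{k=1}^{\lceil T\rceil}Y_k(\phi)^2 .
\]
Take $\phi(y)=\|(K'-K)(\cdot,\cdot,y)\|$. The events in $(k-1,k]$ contribute to $\lambda_{\theta'}-\lambda_\theta$ a function of norm at most $Y_k(\phi)$, supported on $(k-1,k+1]\times\X$. Each time lies in at most two such intervals, so
\begin{equation}\label{emp}
\LL_T(\theta',\theta)\le2\|\nu'-\nu\|^2+4\Sigma(\phi)/T .
\end{equation}
Since $p_1$ and $p_2$ are bounded, $\E Y_k(\phi)^2\le C\|\phi\|^2$. For deterministic $\theta'$ and $T\ge1$, it follows that
\begin{equation}\label{meanloss}
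\E_\theta\LL_T(\theta',\theta)\le C\LL(\theta',\theta).
\end{equation}

\begin{lemma}\label{insample}
Let $T\ge3$, and let $\phi:\X\to[0,A]$ be deterministic. With probability at least $1-C/T$,
\[
\Sigma(\phi)\le C(T\|\phi\|^2+\log T).
\]
\end{lemma}

\begin{proof}
By scaling, suppose that $\phi\le1$. For bounded predictable $F\ge0$, the process $\exp(\int F\dd N-\iint(e^F-1)\lambda_\theta)$ is a nonnegative local martingale \cite{Bremaud}. Hence, with probability at least $1-e^{-u}$,
\begin{equation}\label{expo}
\int F\dd N\le\iint(e^F-1)\lambda_\theta\dd x\dd t+u .
\end{equation}

\emph{Step 1: Counts.} Let $n_k:=Y_k(1)$ and $\Lambda_k:=A^2(1+n_{k-1}+n_k)$, so that $\lambda_\theta\le\Lambda_k$ on $(k-1,k]\times\X$. Lemma~\ref{cumulants} gives $\E\Lambda_k^{16}\le C$. The sum $\sum_{k\le\lceil T\rceil}n_k^2$ counts the events and the ordered pairs of distinct events in a common unit interval. By Lemmas~\ref{cumulants} and~\ref{variance}, its mean and variance are at most $CT$. By the inequalities of Markov and Chebyshev, with probability at least $1-C/T$,
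\[
\max_{k\le\lceil T\rceil}\Lambda_k\le T^{1/8},\qquad\sum_{k\le\lceil T\rceil}\Lambda_k^2\le CT .
\]
We intersect all later events with this one.

\emph{Step 2: The largest $Y_k(\phi)$.} If $\|\phi\|^2>T^{-1/2}$, put $y_*:=T^{1/8}$. Then $Y_k(\phi)\le n_k\le y_*$. Otherwise put $y_*:=24$, and apply \eqref{expo} for each $k$ with $F=\frac18\log(T)\phi(x)\mathbf 1_{(k-1,k]}(t)$ and $u=2\log T$. By convexity, $e^F-1\le T^{1/8}\phi$. The double integral is therefore at most $T^{1/4}\|\phi\|\le1$. So $\max_kY_k(\phi)\le24$, outside an event of probability $C/T$. In both cases,
\[
\max_kY_k(\phi)\le y_*,\qquad y_*\log T\le C(T\|\phi\|^2+\log T).
\]

\emph{Step 3: The sum.} Let $Y(t):=\sum_{\lceil t\rceil-1<t_i<t}\phi(x_i)$, which is predictable. Then $\Sigma(\phi)=\int\phi(x)(\phi(x)+2Y(t))\dd N$, with the integral over $(0,\lceil T\rceil]\times\X$. Apply \eqref{expo} on this set with $F=\phi(\phi+2\min\{Y,y_*\})/(3y_*)\le1$ and $u=\log T$. Using $e^F-1\le2F$, we obtain
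\begin{align*}
\Sigma(\phi)&\le2\sum_k\Lambda_k\bigl(\|\phi\|^2+2\|\phi\|Y_k(\phi)\bigr)+3y_*\log T\\
&\le CT\|\phi\|^2+C\|\phi\|\sqrt{T\Sigma(\phi)}+3y_*\log T .
\end{align*}
Solving this quadratic inequality proves the lemma.
\end{proof}

\section*{Appendix B: Relegated proofs of Sections~\ref{consistency}--\ref{lower}}

We first make the segments independent. Let $\Omega_0$ be the event that no cluster born in $(0,T]$ has a member of generation $\ell_{\min}$. The expected number of such members is at most $AT\cdot A\rho^{\ell_{\min}}$, so $\PP(\Omega_0^{\mathsf c})\le A^2/T$. On $\Omega_0$, each of these clusters lasts at most $\ell_{\min}-1$. The statistics of a segment $(s,s+4\ell]$ use only events after $s+\ell-1$. For $\ell\ge\ell_{\min}$, they then depend only on the clusters born in that segment.

Call a run or an estimator \emph{ideal} if each segment statistic is computed from the clusters born in that segment. Ideal and actual estimators coincide on $\Omega_0$. In an ideal run the segments are independent, and Lemma~\ref{segment} applies to each.

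Given a run and a bounded operator $\mathcal A$ on $\mathbb H$, call a norm $|\cdot|\le\|\cdot\|$ \emph{admissible} if
\begin{itemize}
\item $|f|^2=|f_\perp|^2+\sum_B\omega_B^2\|f_B\|^2$ for some weights $\omega_B$;
\item in this norm, $\Pi$ is $1$-Lipschitz and $I-\tau\mathcal A$ is $q$-Lipschitz.
\end{itemize}

\begin{lemma}\label{run}
Consider an ideal run for which $\|\cdot\|$ is admissible and $\Pi0=0$. Let $f^*,\zeta\in\mathbb H$ with $\Pi f^*=f^*$. Suppose that
\begin{equation}\label{moment}
\E\bigl(\mathcal Z(f,g)-\langle\mathcal A(f^*-f)+\zeta,g\rangle\bigr)^2\le\sigma^2/\ell
\end{equation}
on segments of scale $\ell$, for every $g$ in the unit ball of a block and every $f$ in the range of $\Pi$ with
\begin{equation}\label{ball}
\|f-f^*\|\le(2\|f^*\|+\|\zeta\|)/(1-q).
\end{equation}
Then, with probability at least $1-e^{-2L}$, every admissible norm satisfies
\[
|f_J-f^*|^2\le C\Bigl(\frac LT\|f^*\|^2+\|\zeta\|^2+|f^*_\perp|^2+\sum_B\omega_B^2\min\Bigl\{\|f^*_B\|^2,\frac LT\Bigr\}\Bigr).
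\]
\end{lemma}

\begin{proof}
\emph{Step 1: Accuracy of one step.} Condition on the segments used before step $j$, and suppose that $f_{j-1}$ satisfies \eqref{ball}. Put $v^*:=\mathcal A(f^*-f_{j-1})+\zeta$. By Chebyshev's inequality, a segment statistic differs from $\langle v^*,g\rangle$ by more than $\eta_j/4=6\sigma/\sqrt{\ell_j}$ with probability at most $1/36$. The median does so with probability at most $2^n36^{-n/2}=3^{-n}$.

Call step $j$ \emph{accurate} if $|\bar{\mathcal Z}_j(g)-\langle v^*,g\rangle|\le\eta_j/4$ for all $B$ and $g\in\mathcal N_B$. By \eqref{net}, this fails with conditional probability at most $e^{7L}3^{-n}$. In an accurate step, the definition of $v_{j,B}$ gives $|\langle v_{j,B}-v^*_B,g\rangle|\le\eta_j/2$ on $\mathcal N_B$. Rounding coordinates towards zero shows that every unit vector of $B$ is within $1/2$ of $\mathcal N_B$. Therefore $\|v_{j,B}-v^*_B\|\le\eta_j$.

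\emph{Step 2: The recursion.} The map $S_\eta$ ignores $f_\perp$, and $\tau\le1$. So in an accurate step,
\[
f_j=\Pi S_{\eta_j}\bigl(f^*+(I-\tau\mathcal A)(f_{j-1}-f^*)+\tau\zeta+\Xi\bigr),\qquad\max_B\|\Xi_B\|\le\eta_j .
\]
On each block, $S_\eta$ is the identity minus the projection onto a ball, and so is $1$-Lipschitz. It is therefore $1$-Lipschitz in every admissible norm. If $\|\Xi_B\|\le\eta$, then $(S_\eta(f^*+\Xi))_B$ has norm at most $\|f^*_B\|$ and lies within $2\eta$ of $f^*_B$. Hence
\[
|S_\eta(f^*+\Xi)-f^*|\le2r(\eta),\qquad r(\eta)^2:=|f^*_\perp|^2+\sum_B\omega_B^2\min\{\|f^*_B\|^2,\eta^2\}.
\]
Using $\Pi f^*=f^*$, we obtain
\begin{equation}\label{recursion}
|f_j-f^*|\le q|f_{j-1}-f^*|+\|\zeta\|+2r(\eta_j).
\end{equation}

\emph{Step 3: Iteration.} For the norm $\|\cdot\|$ we have $r(\eta)\le\|f^*\|$. So \eqref{recursion} shows that an accurate step preserves \eqref{ball}, which holds for $f_0=0$. By induction, all steps are accurate with probability at least $1-Je^{7L}3^{-n}\ge1-e^{-2L}$. For any admissible norm, $r(\eta_j)\le q^{-(J-j)/2}r(\eta_J)$. Iterating \eqref{recursion} gives
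\[
|f_J-f^*|\le q^J\|f^*\|+\frac{\|\zeta\|}{1-q}+\frac{2r(\eta_J)}{1-\sqrt q}.
\]
Now use \eqref{J} and $\eta_J^2\le CL/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to treat the ideal estimator. In Steps 1--3 we apply Lemma~\ref{run} to the three components, using Theorem~\ref{contraction} for the graphon. In Step 4 we pass to the empirical loss, where the median of three estimates removes the dependence between $\hat W$ and the events at which it is evaluated.

\emph{Step 1: The graphon.} Take $f^*=K$, $\mathcal A=\G$ and $\zeta=0$. We have $K[r]=\langle h,e_r\rangle W$ and $|\langle h,e_r\rangle|\le\sqrt2$, so $\Pi K=K$. The map $\Pi$ is $1$-Lipschitz on each frequency separately. By Lemma~\ref{WH} and Theorem~\ref{contraction}, both $\|\cdot\|$ and $\|\cdot\|_-$ are admissible. For the latter, the block $e_r\otimes B$ has weight $1/w_r$.

Let $f$ lie in the range of $\Pi$ and satisfy \eqref{ball}. Then $\|f\|\le3A^2/(1-q)$. For $g=e_r\otimes G$ with $\|G\|\le1$, we have $(f\cdot g)(y)=\int f[r](x,y)G(x,y)\dd x$, so $\|f\cdot g\|\le2A$. Lemma~\ref{segment} now gives \eqref{moment} for $\sigma(A,\rho)$ large enough.

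Since $\sum_rw_r^{-2}\le C$ and $w_r^{-2}\le C/T$ for $r\ge\sqrt T$, Lemma~\ref{run} yields, for each $a\in[3]$,
\begin{equation}\label{Wa}
\|\bar W_a-W\|^2\le\|f_J-K\|_-^2\le C\Bigl(\frac LT+\sum_{r<\sqrt T}w_r^{-2}\R(W)\Bigr)\le C\Bigl(\R(W)+\frac LT\Bigr).
\end{equation}
The median of three numbers lies between any two of them. Thus, pointwise,
\begin{equation}\label{median}
|\hat W-W|\le|\bar W_a-W|+|\bar W_{a'}-W|\qquad\text{whenever }a\ne a' .
\end{equation}
This proves \eqref{mainW}.

\emph{Step 2: The temporal kernel.} Condition on the clusters born in the first three quarters, which determine $\hat W$. Suppose that $\|\hat W\|>0$. The map $\iota$ is an isometry, so $\mathcal A:=\iota^*\G\iota$ has spectrum in $[\gamma_0,\gamma_1]$, and $\|\cdot\|$ is admissible. Take
\[
f^*:=\|\hat W\|h,\qquad\zeta:=\iota^*\G(K-\iota f^*)=\iota^*\G\bigl(h\otimes(W-\hat W)\bigr).
\]
Then $\Pi f^*=f^*$, $\|\zeta\|\le C\|\hat W-W\|$, and $\langle\G(K-\iota f),\iota g\rangle=\langle\mathcal A(f^*-f)+\zeta,g\rangle$. For $f$ in the range of $\Pi$ we have $|\iota f|\le A^2$, and hence $\|\iota f\cdot\iota g\|\le A^2\|g\|$. So \eqref{moment} holds by Lemma~\ref{segment}, and Lemma~\ref{run} gives
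\[
\|\hat W\|^2\|\hat h-h\|^2\le C\bigl(\R(\|\hat W\|h)+\|\hat W-W\|^2+L/T\bigr).
\]
This is trivially true if $\|\hat W\|=0$. Both $h$ and $\hat h$ take values in $[0,A]$, and $\R^{1/2}$ is $1$-Lipschitz. We may therefore replace $\|\hat W\|$ by $\|W\|$ on both sides:
\begin{equation}\label{hbound}
\|W\|^2\|\hat h-h\|^2\le C\bigl(\R(\|W\|h)+\|\hat W-W\|^2+L/T\bigr).
\end{equation}

\emph{Step 3: The baseline.} Under the same conditioning, take $\mathcal A=I$, $f^*=\nu$ and $\zeta=(\mathsf W-\hat{\mathsf W})m$. Since $\nu=m-\mathsf Wm$, we have
\[
\langle m,g-\hat{\mathsf W}^*g\rangle-\langle f,g\rangle=\langle\nu-f+\zeta,g\rangle .
\]
Also $\|g-\hat{\mathsf W}^*g\|\le(1+A)\|g\|$ and $0\le1-\tau\le q$. Lemmas~\ref{segment} and~\ref{run} give
\begin{equation}\label{nubound}
\|\hat\nu-\nu\|^2\le C\bigl(\R(\nu)+\|\hat W-W\|^2+L/T\bigr).
\end{equation}
The bound on $\LL$ in \eqref{mainL} now follows from \eqref{mainW}, \eqref{hbound}, \eqref{nubound} and
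\begin{equation}\label{split}
\hat h\otimes\hat W-K=\hat h\otimes(\hat W-W)+(\hat h-h)\otimes W .
\end{equation}

\emph{Step 4: The empirical loss.} Put
\[
\phi_0(y):=\|W(\cdot,y)\|,\qquad\hat\phi(y):=\|(\hat W-W)(\cdot,y)\|,\qquad\phi_a(y):=\|(\bar W_a-W)(\cdot,y)\|,\quad a\in[3].
\]
All these functions are bounded by $A$. By \eqref{emp} and \eqref{split},
\begin{equation}\label{empsplit}
\LL_T(\hat\theta,\theta)\le2\|\hat\nu-\nu\|^2+\frac CT\bigl(\Sigma(\hat\phi)+\|\hat h-h\|^2\Sigma(\phi_0)\bigr).
\end{equation}
Lemma~\ref{insample} gives $\Sigma(\phi_0)\le C(T\|W\|^2+\log T)$ with probability at least $1-C/T$.

For $a\in[3]$, obtain $N_a$ from $N$ by replacing the clusters born in the $a$th quarter with an independent copy. Then $N_a$ has the law of $N$ and is independent of $\bar W_a$. Let $\Sigma_a$ be the functional $\Sigma$ computed from $N_a$. Every event of $N$ belongs to at least two of $N_1,N_2,N_3$. So \eqref{median} implies
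\[
\Sigma(\hat\phi)\le3\sum_{a=1}^3\Sigma_a(\phi_a).
\]
Apply Lemma~\ref{insample} to $N_a$, conditionally on $\bar W_a$. With probability at least $1-C/T$, it gives $\Sigma_a(\phi_a)\le C(T\|\bar W_a-W\|^2+\log T)$. Insert these bounds in \eqref{empsplit}, and use \eqref{Wa}, \eqref{hbound}, \eqref{nubound} and $\log T\le L$. This proves \eqref{mainL}. The excluded events, together with $\Omega_0^{\mathsf c}$, have probability at most $C/T+5e^{-2L}\le C/T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{compare}]
We convert the assumed bound on $\LL_T(\tilde\theta,\theta)$ into one on $\tilde\LL:=\LL(\tilde\theta,\theta)$. Fix $x$, put $g:=(\tilde K-K)(\cdot,x,\cdot)$, and let $X_t:=\sum_{t_i<t}g(t-t_i,x_i)$. By Lemma~\ref{cumulants} and \eqref{factor}, for $t\ge1$,
\[
|\E X_t|\le C\|g\|,\qquad\Var X_t\ge(\gamma_0-C\rho^t)\|g\|^2 .
\]
For $t\ge C$ it follows that $\E(\tilde\nu(x)-\nu(x)+X_t)^2\ge c((\tilde\nu(x)-\nu(x))^2+\|g\|^2)$. Integrating over $x$ and $t$ gives $\E\LL_T(\tilde\theta,\theta)\ge c\tilde\LL$ for large $T$.

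Next, $\|\tilde K(\cdot,\cdot,y)\|^2\le\|\tilde K\|^2\sum_l\varphi_l(y)^2\le c_0M^2\|\tilde K\|^2$. Hence \eqref{emp} and Lemma~\ref{cumulants} give $(\E\LL_T(\tilde\theta,\theta)^2)^{1/2}\le C(1+c_0M^2)(1+\tilde\LL)$. Applying Cauchy--Schwarz on the exceptional event, we find for large $T$ that
\[
c\tilde\LL\le\E\LL_T(\tilde\theta,\theta)\le c_0M^{-2d}H^{-d}+(1+\tilde\LL)/T .
\]
Thus $\tilde\LL\le C(c_0M^{-2d}H^{-d}+1/T)$.

By orthogonal projection, each of $\|\nu-\nu_{[M]}\|^2$, $\|h\|^2\|W-W_{[M]^2}\|^2$ and $\|W\|^2\|h-h_{[H]}\|^2$ is at most $\tilde\LL$. Moreover, $\|h\|\ge1$, $W_{\mathcal E}=W_{[M]^2}$ and $L\le4\log T$. The claim follows from \eqref{mainL}, \eqref{dense} and \eqref{sparse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{support}]
Fix $k$, and put $W_k(y):=\int\varphi_k(x)W(x,y)\dd x$, so that $|W_k|\le A$. Take $f^*:=\iota_k^*K=h\otimes W_k$ and $\mathcal A:=\iota_k^*\G\iota_k$. The projection $\iota_k\iota_k^*$ acts on $x$ only, and therefore commutes with $\G$. Hence $\zeta:=\iota_k^*\G(K-\iota_kf^*)=0$.

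The map $\iota_k$ is an isometry for both $\|\cdot\|$ and $\|\cdot\|_-$, and $\iota_k(I-\tau\mathcal A)=(I-\tau\G)\iota_k$. So both norms are admissible. For $g=e_r\otimes G$ we have $\iota_kf\cdot\iota_kg=f[r]G$, which has norm at most $2A\|G\|$ on the range of $\Pi$. As in Step 1 of the proof of Theorem~\ref{main}, the ideal run satisfies
\[
\sum_{l\in[M]}(\hat\beta_{k,l}-\beta_{k,l})^2\le\|f_J[0]-W_k\|^2\le C\Bigl(\R(W_k)+\frac LT\Bigr)\le C\Bigl(\|W-W_{[M]^2}\|^2+\frac{s_*L}T\Bigr)
\]
with probability at least $1-e^{-2L}$. Take a union bound over $k$, using $Me^{-2L}\le1/T$, and intersect with $\Omega_0$. On the resulting event, $|\hat\beta_{k,l}|\le\delta_T$ off $\mathcal E$ and $|\hat\beta_{k,l}|\ge\beta_{\min}-\delta_T$ on $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
We construct a packing of bounded perturbations and apply Fano's inequality. Since $\LL_T$ is random, we must also show that the packing is separated in this loss with high probability.

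\emph{Step 1: A packing.} Write $D=D_\bullet$. Let $p$ be the number of nonconstant basis functions available for the varying component, that is, $M-1$, $H-1$ or $M^2-1$. Let $k=p$ in the first two cases and $k=s-1$ in the third. Then $D/2\le k\log(ep/k)\le D$.

Let $v$ be a sum of $k$ of these functions, with uniformly random support and signs. Put $\Lambda:=2\log(4M^2H)$. The function $v$ is constant on each of at most $M^2H$ cells. By Hoeffding's inequality, $\|v\|_\infty^2\le k\Lambda$ with probability at least $1/2$.

Fix another such sum $v'$. The event $\|v-v'\|^2<k/2$ means that $\langle v,v'\rangle>3k/4$. It requires the supports to share more than $3k/4$ elements, which has probability at most $\min\{1,2^k(k/p)^{3k/4}\}$. Given the supports, it has probability at most $e^{-9k/32}$. Using $\min\{1,z\}\le z^{1/8}$, we obtain
\[
\PP\bigl(\|v-v'\|^2<k/2\bigr)\le e^{-9k/32}2^{k/8}(k/p)^{3k/32}\le\exp\bigl(-\tfrac3{32}k\log(ep/k)\bigr).
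\]
Let $\mathcal V$ be a maximal set of sums with $\|v\|_\infty^2\le k\Lambda$ and pairwise squared distances at least $k/2$. By maximality, $|\mathcal V|\ge\frac12e^{3D/64}$. Also $|\mathcal V|\le2^k\binom pk$. For $D\ge C$ we therefore have
\[
D/32\le\log|\mathcal V|\le2D .
\]

Let $\theta_v$ arise from $\theta_0$ by adding $\sqrt{c_1D/(kT)}\,v$ to the varying component, where $c_1\le1$ is fixed in Step 2. The squared sup-norm of the perturbation is at most $D\Lambda/T$. This is at most $\rho^2/4$ if the constant $c$ in the hypothesis is small. The perturbation also has mean zero, so $\theta_v\in\Theta_\bullet$. Moreover,
\begin{equation}\label{separation}
\LL(\theta_v,\theta_0)\le c_1D/T,\qquad\LL(\theta_v,\theta_{v'})\ge\rho^2c_1D/(8T)\quad\text{for }v\ne v' .
\end{equation}

\emph{Step 2: Testing.} The likelihood formula for point processes \cite{Bremaud}, the inequality $\log z\le z-1$ and \eqref{meanloss} give
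\begin{align*}
\mathrm{KL}(\PP_\theta,\PP_{\theta_0})&=\E_\theta\int_0^T\!\!\int_\X\Bigl(\lambda_\theta\log\frac{\lambda_\theta}{\lambda_{\theta_0}}-\lambda_\theta+\lambda_{\theta_0}\Bigr)\dd x\dd t\\
&\le\E_\theta\int_0^T\!\!\int_\X\frac{(\lambda_\theta-\lambda_{\theta_0})^2}{\lambda_{\theta_0}}\dd x\dd t\le CT\LL(\theta,\theta_0).
\end{align*}
By Fano's inequality \cite{Tsybakov}, every test between the $\theta_v$ errs, under one of them, with probability at least
\[
1-\frac{Cc_1D+\log2}{\log|\mathcal V|}\ge\frac34,
\]
provided that $c_1$ is small and $D\ge C$.

The same inequality, applied to the $M^2-1$ graphons in (ii), proves that part. Indeed, they lie in $[0,\rho]$, have distinct sets $\mathcal E$, and have divergence at most $Cc^2\log M$ from $\theta_0$.

\emph{Step 3: Separation in $\LL_T$.} Work under $\theta_v$, and consider the intervals $(4j,4j+4]$ for $0\le j<\lfloor T/4\rfloor$. By Markov's inequality, $N((0,T]\times\X)\le C_1T$ with probability at least $7/8$, for a constant $C_1$. Call $j$ \emph{calm} if $(4j-1,4j]$ contains at most $16C_1$ events. On the event just described, at least $T/8$ indices are calm.

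Given the past up to a calm time $4j$, consider the outcome that $(4j,4j+4]$ contains exactly one event, at $(t,y)\in(4j+2,4j+3]\times\X$. Along this outcome the intensity lies in $[1/A,C]$. Its conditional density in $(t,y)$ is therefore at least a positive constant.

Fix $v'\ne v$, and let $\Delta\nu$ and $\Delta K$ be the differences between $\theta_{v'}$ and $\theta_v$. One of them is zero. Let $X_j$ be the contribution of $(4j,4j+4]$ to $T\LL_T(\theta_{v'},\theta_v)$. On the above outcome, the intervals $(4j+1,4j+2]$ and $(t,t+1]$ show that
\[
X_j\ge\psi(y):=\|\Delta\nu\|^2+\|\Delta K(\cdot,\cdot,y)\|^2 .
\]
We have $\psi\le\bar\psi:=4c_1D\Lambda/T$, and \eqref{separation} gives $\int\psi\ge\rho^2\bar\psi/(32\Lambda)$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, the conditional mean of $e^{-X_j/\bar\psi}$ at a calm index is at most $e^{-c_2/\Lambda}$, for a constant $c_2>0$. At any other index it is at most one. Successive conditioning yields
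\[
\E\exp\Bigl(\frac{c_2}\Lambda\#\{j\text{ calm}\}-\frac1{\bar\psi}\sum_jX_j\Bigr)\le1 .
\]
Consequently,
\[
\PP\Bigl(\LL_T(\theta_{v'},\theta_v)\le\frac{c_1c_2D}{4T},\ \#\{j\text{ calm}\}\ge\frac T8\Bigr)\le e^{-c_2T/(16\Lambda)}\le e^{-3D},
\]
where the last inequality holds if $c$ is small. Take a union bound over the at most $e^{2D}$ choices of $v'$. With probability at least $3/4$, we obtain $\LL_T(\theta_{v'},\theta_v)>c_1c_2D/(4T)$ for all $v'\ne v$.

\emph{Step 4: Conclusion.} Given $\check\theta$, use the test that minimizes $\LL_T(\check\theta,\theta_{v'})$ over $v'\in\mathcal V$. This quantity is observable. By Steps 2 and 3, there is a $v$ under which, with probability at least $1/2$, the test errs while the separation of Step 3 holds. The triangle inequality for $\LL_T^{1/2}$ then gives $\LL_T(\check\theta,\theta_v)\ge c_1c_2D/(16T)$. For $\LL$, use \eqref{separation} in place of Step 3.
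\end{proof}

\begin{thebibliography}{99}
\bibitem{Achab} M. Achab, E. Bacry, S. Ga\"iffas, I. Mastromatteo and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. \emph{J. Mach. Learn. Res.} 18(192), 2018.
\bibitem{BLM24} J. Baars, R. J. A. Laeven and M. Mandjes. Spatiotemporal Hawkes processes with a graphon-induced connectivity structure. arXiv:2409.16903, 2024.
\bibitem{BLM} J. R. Baars, R. J. A. Laeven and M. R. H. Mandjes. Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677, 2026.
\bibitem{BBGM} E. Bacry, M. Bompaire, S. Ga\"iffas and J.-F. Muzy. Sparse and low-rank multivariate Hawkes processes. \emph{J. Mach. Learn. Res.} 21(50), 2020.
\bibitem{BM} E. Bacry and J.-F. Muzy. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{Bremaud} P. Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
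\bibitem{CZG} B. Cai, J. Zhang and Y. Guan. Latent network structure learning from high-dimensional multivariate point processes. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{Cai} T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 1999.
\bibitem{CN} I. Castillo and R. Nickl. Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 41, 2013.
\bibitem{DDD} I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.} 57, 2004.
\bibitem{DR} M. Duverger and J. Rousseau. The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655, 2026.
\bibitem{HRR} N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} 21, 2015.
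\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem{JHR} S. Jovanovi\'c, J. Hertz and S. Rotter. Cumulants of Hawkes point processes. \emph{Phys. Rev. E} 91, 2015.
\bibitem{JKT} A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Link} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmani\'c. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.
\bibitem{LLC} L. Liu, T. Li and C. Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.
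\bibitem{LM} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{MS} X. Miscouridou and D. Sulem. Posterior concentration in spatio-temporal Hawkes processes. arXiv:2601.03719, 2026.
\bibitem{PGM} D. H. Perkel, G. L. Gerstein and G. P. Moore. Neuronal spike trains and stochastic point processes. II. Simultaneous spike trains. \emph{Biophys. J.} 7, 1967.
\bibitem{PSBR} A. Prasad, A. S. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. Ser. B} 82, 2020.
\bibitem{RS} P. Reynaud-Bouret and S. Schbath. Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2010.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
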